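# Speed versus number of broadcasts in event-triggered generalized Nash equilibrium seeking on unknown digraphs

Claude

*Autonomous unpublished manuscript*

This paper asks whether event-triggering can make equilibrium seeking on a digraph quiet without making it slow. An aggregative game with affine coupled constraints and a strongly monotone Lipschitz pseudo-gradient of condition number $\kappa$ is played by $N$ labelled double-integrator agents. They broadcast in synchronous lossless rounds over a fixed, unknown, strongly connected digraph of diameter $D$. A randomized algorithm is designed that, with high probability, reaches relative accuracy $\varepsilon$ with $N^{o(1)}+O(\kappa\ln(1/\varepsilon))$ broadcasts per agent, in $D$ times that many rounds. Its set-up messages can be about as long as a description of the graph. It is also proved that some loss of speed is unavoidable. For fixed $R$ and large $N$, any algorithm that solves a quadratic game with $\kappa=2$ to accuracy $1/(4N)$ within $RD$ rounds on all such digraphs makes some agent broadcast $N^{\Omega(1/R)}$ times in the worst case, whatever the message length. On undirected graphs, three broadcasts per agent and $O(D)$ rounds suffice for that game.

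**Key words:** aggregative games, generalized Nash equilibrium, event-triggered communication, unbalanced digraphs, lower bounds

## 1. Introduction

In an aggregative game, each cost depends on the other agents through a sum of local contributions, and a shared resource is described by another sum. Distributed algorithms for a generalized Nash equilibrium (GNE) usually estimate these sums by consensus [1–3]. On an unbalanced digraph, consensus returns a weighted sum, which has to be corrected [4, 5].

Cai, Nan and Gao [6] considered this problem for double-integrator agents with limited communication resources. Their agents estimate the left eigenvector of the Laplacian matrix and broadcast only when a local error crosses a threshold. Their results concern asymptotic convergence and the exclusion of Zeno behavior, and their gain conditions involve the eigenvector and a spectral gap. Event-triggering has since been combined with compression and privacy [7]. The purpose of such schemes is to save broadcasts at little cost in performance. It is therefore natural to ask how many broadcasts are needed on a digraph, and how much time must be given up to save them.

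On an undirected graph there is no conflict between the two goals. A spanning tree is built in $O(D)$ rounds with a constant number of broadcasts per agent, because every link can be acknowledged; see [8] for related results that are near-optimal in both time and messages. On a digraph, an agent does not know who hears it. Flooding takes the optimal $D$ rounds but up to $D$ broadcasts per agent. The sampling idea of Ullman and Yannakakis [9] gives $O(D)$ rounds and $O(\sqrt{N\ln N})$ broadcasts. The general constructions of Afek and Gafni [10] have time and message bounds of order $N$ times the number of links. Other work on directed networks addresses limited bandwidth [11] or collisions [12]. To our knowledge, no published method combines nearly optimal time with a subpolynomial number of broadcasts.

The contributions of this paper, all for fixed digraphs with labelled agents and synchronous lossless rounds, are as follows.

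1. A randomized event-triggered protocol is designed that learns an unknown strongly connected digraph in $DN^{o(1)}$ rounds with $N^{o(1)}$ broadcasts per agent, with high probability. Messages may contain $N^{o(1)}$ bits for each link of the network.

2. For strongly monotone Lipschitz games with affine coupled constraints, this yields a GNE seeking algorithm in which the network adds only $N^{o(1)}$ to the number of events. No eigenvector or spectral gap enters the gains or the bounds.

3. It is proved that on digraphs, finishing in $O(D)$ rounds at accuracy $1/(4N)$ requires polynomially many broadcasts from some agent in the worst case. The bound covers all triggering rules, including randomized ones and those that convey information by silence.

Section 2 states the problem. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

*Notations:* $[m]=\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean norm. $\mathrm{dist}(u,v)$ is the length of a shortest directed path from $u$ to $v$, and $\mathrm{dist}(u,K)=\min_{v\in K}\mathrm{dist}(u,v)$. The letter $C$ denotes absolute constants that may change between statements. A $\pi$-sample of a set contains each element independently with probability $\pi$. For a sum $Y$ of independent indicators, the Chernoff bounds are used in the form
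$$
\Pr[Y\ge 2w]\le e^{-w/3}\ \text{ if } \mathbb EY\le w,\qquad \Pr[Y\le w/2]\le e^{-w/8}\ \text{ if } \mathbb EY\ge w. \tag{1}
$$

## 2. Problem formulation

Let $\mathcal I=[N]$ with $N\ge3$. As in [6], agent $i$ chooses $x_i\in\mathbb R^n$ to solve
$$
\min_{x_i}\ J_i(x_i,\sigma(x))\quad\text{s.t.}\quad \sum_{j=1}^N A_jx_j=\sum_{j=1}^N d_j,\qquad \sigma(x)=\sum_{j=1}^N\phi_j(x_j). \tag{2}
$$
The constraint may be absent. Each agent starts at rest and obeys
$$
\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{3}
$$
Let $\mathcal X$ be the feasible affine set and $A=[A_1,\ldots,A_N]$. The pseudo-gradient $F$ stacks the gradients $F_i(x)$ of $J_i(x_i,\sigma(x))$ with respect to $x_i$.

The agents communicate over a digraph $\mathcal G=(\mathcal I,\mathcal E)$ of diameter $D=\max_{u,v}\mathrm{dist}(u,v)$. Time is divided into rounds of unit length. At the start of a round, an agent either stays silent or broadcasts one message, which all its out-neighbors receive at the end of the round. This decision and the input $u_i$ during the round depend only on the agent's data, its random bits and the messages of earlier rounds. Inter-event times are thus at least one, and Zeno behavior cannot occur.

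**Assumption 1** *The digraph $\mathcal G$ is fixed and strongly connected, and no message is lost. Each agent knows $N$, the round number, its own label and the labels of its in-neighbors.*

The agents are not told their out-neighbors, their out-degrees or $D$. Labels and the value of $N$ are also needed by the eigenvector estimator of [6].

**Assumption 2** *Each cost in (2) is continuously differentiable and convex in the agent's own strategy. The map $F$ is $\mu$-strongly monotone and $L$-Lipschitz, with $L$ known, and $A$ has full row rank. Agent $i$ knows $A_i$ and $d_i$, can evaluate $\phi_i$, and can evaluate $F_i(x)$ from $x_i$ and $\sigma(x)$.*

Write $\kappa=L/\mu$, and let $\Pi=I-A^T(AA^T)^{-1}A$, with $\Pi=I$ if there is no constraint.

**Definition 1** *The variational GNE is the point $x^*\in\mathcal X$ with $\Pi F(x^*)=0$.*

This is the KKT system with a common multiplier. Under Assumption 2, it has exactly one solution, which is a GNE of (2) [13].

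The objective is to bring $x(t)$ close to $x^*$ while keeping small both the elapsed time and the largest number of broadcasts made by one agent. Since $x_i^*$ may depend on the data of every agent, $D$ rounds are necessary in general.

## 3. Event-triggered GNE seeking in nearly optimal time

The algorithm has a set-up part, in which the agents learn $\mathcal G$, and a seeking part, in which sums are computed on a tree. The difficulty lies in the set-up. Put
$$
q=\Big\lceil e^{(\ln N)^{2/3}(\ln\ln N)^{1/3}}\Big\rceil,\qquad b=\lceil\log_q(N(q+1))\rceil,\qquad \lambda=\lceil 96\ln N\rceil .
$$
It is assumed that $N$ exceeds a suitable absolute constant, so that in particular $b\ge4$ and $q\ge8\lambda$. For smaller $N$, the agents simply flood all edges.

Agent 1 is the *root*. It keeps a *map*, a subset of $\mathcal E$ that is initially empty. An agent is *known* if the map contains a path from it to the root, so the root is always known. An *exchange* has two stages.

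- The known agents pass reports to the root along a canonical shortest-path tree of the map. Each waits for its children and broadcasts the union of their reports and its own.
- The root updates the map and announces it, and every agent relays the announcement once.

An exchange costs each agent at most two broadcasts. Until Lemma 3, all exchanges are assumed to run to completion.

Procedures $\mathrm{Expand}_a$, $0\le a\le b$, will be built with the following property.

**(E)** *If $K$ is the set of known agents when $\mathrm{Expand}_a$ starts, then at its end the map contains every walk of length at most $q^a$ that ends in $K$.*

$\mathrm{Expand}_0$ is one exchange in which the known agents report their incoming edges. It satisfies (E). Calling $\mathrm{Expand}_{a-1}$ $q$ times would give (E) for $a$, but would save nothing. The construction below uses far fewer calls.

Fix a call of $\mathrm{Expand}_a$ with $a\ge1$, its set $K$, and $\delta=q^{a-1}$. A *point* is a pair $(u,j)\in\mathcal I\times\{0,\ldots,q\}$. It is handled by agent $u$, and $j$ is its *level*. There are at most $q^b$ points. They are partially ordered by
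$$
(u,i)\preceq(v,j)\quad\Longleftrightarrow\quad \mathrm{dist}(u,v)\le(j-i)\delta .
$$
A point $(u,j)$ is *relevant* if $\mathrm{dist}(u,K)\le(q-j)\delta$. It is *certified* if this inequality holds for distances in the map. Certified points are relevant, and their agents are known. The points of $K\times\{q\}$ are certified, and a point is relevant exactly when it precedes one of them. In particular, all predecessors of a relevant point are relevant.

For a point $p$, let $h(p)$ be the least level of a certified point $z\succeq p$. It is finite exactly when $p$ is relevant. For a set $X$ of points and a point $y$, define
$$
\mathrm{load}_X(y)=\big|\{p\in X:\ p\preceq y,\ \mathrm{level}(y)\le h(p)\}\big|. \tag{4}
$$
Loads can only decrease as the map grows.

The procedure $\mathrm{Sweep}(X)$ creates a token for each point of $X$. Let $Z$ be the set of points certified at its start. For $j=0,\ldots,q$, step $j$ consists of the following operations.

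1. *Wave.* A fresh flood runs for $j\delta$ rounds. Each unfinished token $(u,i)$ with $i\le j$ appears at agent $u$ at time $i\delta$. An agent is triggered when it obtains a token that is new to it in this wave. It forwards the token at once, together with the walk traveled so far. It forwards only its first $q^3$ tokens.
2. *Count.* The number of tokens held by $v$ at time $j\delta$ is recorded as the *count* of $(v,j)$.
3. *Exchange.* Each $v$ with $(v,j)\in Z$ reports its tokens and the edges of their walks. The root adds these edges to the map and announces that these tokens are finished.

**Lemma 1** *Let loads be evaluated at the start of $\mathrm{Sweep}(X)$, and suppose that $\mathrm{load}_X(y)\le q^3$ for all relevant $y$. Then the count of every relevant point equals its load, and every relevant point of $X$ becomes certified.*

**Proof.** Evaluate $h$ at the start of the sweep. We show by induction on $j$ that the tokens unfinished before step $j$ are those with $h(p)\ge j$. This is clear for $j=0$.

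Consider step $j$ and a relevant point $y=(v,j)$. By the induction hypothesis, the unfinished tokens preceding $y$ are those counted in (4), so there are at most $q^3$ of them. If $\mathrm{dist}(w,v)\le j\delta-\tau$, then every token held by $w$ at time $\tau$ precedes $y$, and hence $w$ has discarded none. It follows that each unfinished $p\preceq y$ advances without delay along a shortest path to $v$. No other token can reach $v$ by time $j\delta$. The count of $y$ therefore equals its load.

Applying this to the points of $Z$ shows that step $j$ finishes exactly the tokens with $h(p)=j$. The reported walk of such a token, followed by the walk that certifies the receiving point, certifies $p$. $\square$

It remains to make the loads small. This is done by certifying a sample of the heavily loaded points and then their predecessors one level below. For $3\le m\le b$, the procedure $\mathrm{Find}_m(X)$ is as follows.

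> For $e=m,m-1,\ldots,4$, let $W$ be the set of all points, and for $s=b,b-1,\ldots,0$ perform this *pass*:
>
> (a) Draw a $\pi$-sample $S$ of $W$, where $\pi=\min\{1,q^{m-1-s}/2\}$.
>
> (b) Call $\mathrm{Find}_{m-1}(S)$, and then $\mathrm{Expand}_{a-1}$.
>
> (c) Draw a $\lambda q^{1-e}$-sample $X'$ of $X$, and call $\mathrm{Sweep}(X')$.
>
> (d) Delete from $W$ all points whose count in this sweep is below $\lambda/2$.
>
> After both loops, call $\mathrm{Sweep}(X)$.

For $m=3$ the loops are empty. Each call has its own sets $W$, $S$ and $X'$, and each agent decides the membership of its own points. $\mathrm{Expand}_a$ consists of $\mathrm{Find}_b$ applied to all points, followed by $\mathrm{Expand}_0$.

The sequence of calls does not depend on $\mathcal G$ or on the random bits. Let $I_m$ be the number of passes in $\mathrm{Find}_m$, including nested calls of $\mathrm{Find}$ but excluding those inside $\mathrm{Expand}_{a-1}$. Then $I_3=0$ and $1+I_m\le b^2(1+I_{m-1})$, so $1+I_b\le b^{2b}$. The number $P_a$ of exchanges in $\mathrm{Expand}_a$ satisfies $P_0=1$ and
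$$
P_a=I_bP_{a-1}+(2I_b+1)(q+1)+1\le b^{2b}\big(P_{a-1}+2(q+1)\big).
$$
Consequently, for all $a\le b$,
$$
P_a\le P:=2(q+1)(2b^{2b})^b,\qquad \ln P=O\big((\ln N)^{2/3}(\ln\ln N)^{1/3}\big). \tag{5}
$$

**Lemma 2** *For $a\le b$, $\mathrm{Expand}_a$ satisfies (E) with probability at least $1-N^{-4}$.*

**Proof.** Three sampling conditions, (i)–(iii), are stated below for each pass. Assuming that they hold in all passes, including nested ones, we prove (E) by induction on $a$. For fixed $a$, we prove the following claim by induction on $m$:

*If $X$ has at most $q^m$ relevant points, then $\mathrm{Find}_m(X)$ certifies all of them.*

All loads below refer to $X$. Initially every relevant point has load at most $q^m$. We show that the loop with index $e$ improves a bound $q^e$ on these loads to $q^{e-1}$. The claim then follows from Lemma 1 applied to the final sweep.

The invariant before the pass with index $s$ is that $W$ has at most $q^s$ relevant points and contains every relevant point of load above $q^{e-1}$. It holds for $s=b$.

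For each relevant $p\in X$, list the relevant points $y\in W$ with $y\succeq p$ in order of nondecreasing level. If $\pi<1$, then $\lambda/\pi=2\lambda q^{s+1-m}$ is an integer. The conditions on the sample $S$ are:

(i) $S$ has at most $q^{m-1}$ relevant points.

(ii) Every list with more than $\lambda/\pi$ entries has a point of $S$ among its first $\lambda/\pi$ entries.

By (1), condition (i) fails with probability at most $e^{-q^3/6}$. Each list violates (ii) with probability at most $e^{-\lambda}$.

By (i) and the induction on $m$, step (b) certifies all relevant points of $S$. Their agents are then known. By (E) for $a-1$, every predecessor of such a point on the level just below it also becomes certified.

Suppose that $p\preceq z$, $p\ne z$, and $z\in S$ is relevant. Splitting a shortest path gives a point $z'$ one level below $z$ with $p\preceq z'\preceq z$. After step (b), therefore,
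$$
h(p)<\mathrm{level}(z). \tag{6}
$$
If $p$ itself is a relevant point of $S$, it contributes only to its own load.

If $\pi=1$, then (6) shows that every relevant point of $W$ now has load at most one. If $\pi<1$, then (ii) and (6) show that each $p\in X$ contributes to the loads of at most $\lambda/\pi$ relevant points of $W$. Only relevant $p$ contribute, so these loads sum to at most $q^m\lambda/\pi=2\lambda q^{s+1}$. In both cases, since $e\ge4$, the number of relevant points of $W$ with load at least $q^{e-1}/4$ is at most
$$
8\lambda q^{s-2}\le q^{s-1}. \tag{7}
$$

The sample $X'$ is drawn after the map for its sweep is fixed. Hence $\mathrm{load}_{X'}(y)$ is binomial with mean $\lambda q^{1-e}\,\mathrm{load}_X(y)$. The last condition is:

(iii) For every relevant $y$, $\mathrm{load}_{X'}(y)\le2\lambda q$. Moreover, $\mathrm{load}_{X'}(y)\ge\lambda/2$ if $\mathrm{load}_X(y)>q^{e-1}$, and $\mathrm{load}_{X'}(y)<\lambda/2$ if $\mathrm{load}_X(y)<q^{e-1}/4$.

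By (1), each $y$ violates (iii) with probability at most $2e^{-\lambda/12}$. Since $2\lambda q\le q^3$, Lemma 1 shows that the counts of relevant points equal their $X'$-loads. Step (d) thus keeps every relevant point of load above $q^{e-1}$, and by (7) it keeps at most $q^{s-1}$ relevant points. The invariant is preserved. After the pass with $s=0$, no relevant point remains in $W$, which proves the claim.

For $m=b$, the claim shows that every agent within distance $q^a$ of $K$ becomes known. The final $\mathrm{Expand}_0$ collects their incoming edges and gives (E).

Given that all earlier conditions hold, the two samples of a pass fail with total probability at most $4N(q+1)e^{-\lambda/12}\le N^{-5}$. There are at most $P\le N$ passes, and a union bound completes the proof. $\square$

For a sufficiently large absolute constant $C$, define
$$
\Gamma(N)=\exp\big(C(\ln N)^{2/3}(\ln\ln N)^{1/3}\big)=N^{o(1)}.
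$$

**Lemma 3** *Under Assumption 1, there is a protocol at whose end all agents know $\mathcal G$. Its messages have at most $\Gamma(N)|\mathcal E|$ bits. With probability at least $1-N^{-4}$, it uses at most $\Gamma(N)D$ rounds and at most $\Gamma(N)$ broadcasts per agent.*

**Proof.** For $a=1,\ldots,b$, attempt $a$ runs $\mathrm{Expand}_a$ from the empty map, with $\Delta=q^a$ as a guess for $D$. Each wave is allotted $\Delta$ rounds. Each exchange is allotted $P\Delta$ rounds for reports and $\Delta$ rounds for the announcement. An agent that misses an announcement stays silent for the rest of the attempt.

The protocol stops if the last exchange of an attempt brings reports from all $N$ agents. In that case, all agents received the previous announcement in time. They therefore also receive the closing one, which contains $\mathcal G$ and the order to stop. If no attempt stops the protocol, the agents flood all edges for $N$ rounds.

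Consider the first attempt with $\Delta\ge D$, for which $\Delta\le qD$. Announcements reach everyone in time. Each exchange adds only walks of length at most $\Delta$ that end at known agents. The tree therefore has depth at most $P\Delta$, and all reports arrive in time. By Lemma 2 and its proof, with probability at least $1-N^{-4}$ all agents are known before the last exchange, and the protocol stops.

Up to that moment, at most $bP(P+2)qD$ rounds have elapsed, and each agent has made at most $bP(q^3+2)$ broadcasts. By (5), these satisfy the stated bounds. A message consists either of sets of edges, labels and points, or of at most $q^3$ tokens with their paths. This gives the bound on its length. $\square$

Once $\mathcal G$ is known, a sum of local vectors is computed by adding along a shortest-path tree into the root and flooding the result. This takes $2D$ rounds and at most two broadcasts per agent.

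The agents first compute $AA^T=\sum_iA_iA_i^T$ and $\sum_i(A_ix_i(0)-d_i)$. Each then knows its block of the projection $y^0$ of $x(0)$ onto $\mathcal X$. Next they run the extragradient method [14],
$$
w^k=y^k-\frac1{2L}\Pi F(y^k),\qquad y^{k+1}=y^k-\frac1{2L}\Pi F(w^k). \tag{8}
$$
An evaluation of $\Pi F(y)$ needs the two sums $\sigma(y)$ and $\sum_iA_iF_i(y)$. Put $y^{-1}=x(0)$. If $y^k$ is available to all agents at time $t_k$, they apply
$$
u_i(t_k+s)=(6-12s)(y_i^k-y_i^{k-1}),\qquad 0\le s<1, \tag{9}
$$
and $u_i=0$ at all other times.

**Theorem 1** *Let Assumptions 1 and 2 hold. Under the protocol of Lemma 3 followed by (8)–(9), $x(t)\to x^*$ in every execution. With probability at least $1-N^{-4}$, for every $\varepsilon\in(0,1/2)$ there is a time*
$$
t_\varepsilon\le D\big(\Gamma(N)+C\kappa\ln(1/\varepsilon)\big)
$$
*such that $\|x(t)-x^*\|\le\varepsilon\|x(0)-x^*\|$ for all $t\ge t_\varepsilon$, and no agent broadcasts more than $\Gamma(N)+C\kappa\ln(1/\varepsilon)$ times before $t_\varepsilon$.*

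**Proof.** The iterates stay in $\mathcal X$, where $\Pi F$ is $\mu$-strongly monotone and $L$-Lipschitz. Expanding the squares in (8) gives
$$
\|y^{k+1}-x^*\|^2=\|y^k-x^*\|^2-\tfrac1L\langle\Pi F(w^k),w^k-x^*\rangle-\|w^k-y^k\|^2+\|y^{k+1}-w^k\|^2 .
$$
The last term is at most $\frac14\|w^k-y^k\|^2$. Hence
$$
\|y^{k+1}-x^*\|^2\le\|y^k-x^*\|^2-\tfrac1\kappa\|w^k-x^*\|^2-\tfrac34\|w^k-y^k\|^2\le\Big(1-\frac3{8\kappa}\Big)\|y^k-x^*\|^2 .
$$
Also $\|y^0-x^*\|\le\|x(0)-x^*\|$. Under (9),
$$
x(t_k+s)=y^{k-1}+(3s^2-2s^3)(y^k-y^{k-1}),
$$
so the profile moves from rest to rest along the segment between consecutive iterates. Thus $O(\kappa\ln(1/\varepsilon))$ iterations suffice. Each takes $8D$ rounds and at most eight broadcasts per agent. Adding the cost in Lemma 3 proves the theorem. $\square$

**Remark 1** *Repeated sampling from overloaded nodes is due to Thorup and Zwick [15], and floods that forward a bounded number of sources appear in [16]. In [15] all distances are available. Here a token cannot tell when it has gone far enough, and tokens that go too far block the others. The new element is the recursion on the radius, which gives the strict inequality (6). It stops a token one level before it would reach a sampled point.*

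**Remark 2** *Unlike [6], Theorem 1 bounds both the time and the number of events, and the step size does not depend on the graph. In return, it uses random bits and synchronous rounds, and its set-up messages can be much longer than the $N$-dimensional vectors of [6]. Later messages contain only partial sums.*

## 4. The loss of speed is unavoidable

Consider the game with scalar strategies, $x(0)=0$, no constraint, private data $\theta_i\in\{0,1\}$, $\sigma(x)=\sum_jx_j$, and
$$
J_i=\frac{N-1}{2N}x_i^2-\theta_ix_i+\frac1Nx_i\sigma(x). \tag{10}
$$
Here $F_i=x_i-\theta_i+\sigma(x)/N$, so $\kappa=2$. The unique equilibrium is $x_i^*=\theta_i-\frac1{2N}\sum_j\theta_j$. An agent whose error is below $1/(4N)$ can therefore recover the parity of $\sum_j\theta_j$.

The hard digraphs are built in three steps. First, a random route is found that no sparse schedule can follow. Many such routes are then packed into one graph. Finally, copies of this graph are nested, so that each round of feedback reveals only one more route.

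Fix a horizon $T$. A *$k$-schedule* $S$ on a set assigns to each element $a$ a set $S_a\subseteq[T]$ of at most $k$ firing times. A sequence $a_1,\ldots,a_m$ is *passable* if there are $\tau_1<\cdots<\tau_m$ with $\tau_i\in S_{a_i}$. Unions of schedules are taken elementwise. Throughout, $T$ exceeds a suitable absolute constant $T_0$.

**Lemma 4** *For $1\le k\le T$, there are $m\le kT^{1/6}$, $M\le T^C$, and a random increasing sequence of length $m$ in $[M]$ that is passable with probability at most $T^{-2}$ under each fixed $k$-schedule.*

**Proof.** Let $\beta=7/8$ and $g(y)=\beta y+1-\beta-y^\beta$. On $[0,\infty)$, the function $g$ is nonnegative, vanishes only at $1$, and grows linearly. Hence there is a constant $C_0$ with
$$
y^\beta\le2+C_0g(y),\qquad y\ge0. \tag{11}
$$
Put $B=48^8$ and $J=\lceil BC_0\rceil$. Let $r_0$ be least with $B^{r_0}\ge5kT^{1/7}$. The positions are the words of length $r_0J$ over $[B]$, in lexicographic order.

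For a word $w$ of length at most $(r_0-r)J$, define a random increasing sequence $\Sigma_r(w)$ of $B^r$ positions with prefix $w$.

- $\Sigma_0(w)$ is one uniformly random position with prefix $w$.
- For $r\ge1$, choose $j$ uniformly from $\{0,\ldots,J-1\}$ and extend $w$ by $j$ uniform letters to $w'$. Then concatenate independent sequences $\Sigma_{r-1}(w'1),\ldots,\Sigma_{r-1}(w'B)$.

Fix a schedule. Let $\nu_w(\tau)$ be the fraction of positions with prefix $w$ that fire at time $\tau$. For a time interval $I$, put $\Phi_w(I)=\sum_{\tau\in I}\nu_w(\tau)^\beta$. With $V_r=\frac14(B/48)^r$, we claim that
$$
\Phi_w(I)\le V_r\quad\Longrightarrow\quad\Pr[\Sigma_r(w)\text{ is passable within }I]\le\tfrac14. \tag{12}
$$
For $r=0$, the probability is at most $\sum_{\tau\in I}\nu_w(\tau)\le\Phi_w(I)$.

Let $r\ge1$, and set $Y=\sum_{\tau\in I}\max_{\alpha\in[B]}\nu_{w'\alpha}(\tau)^\beta$. The number $\nu_{w'}$ is the mean of the numbers $\nu_{w'\alpha}$. Applying (11) to their ratios gives
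$$
\max_\alpha\nu_{w'\alpha}^\beta\le2\nu_{w'}^\beta+C_0B\Big(\nu_{w'}^\beta-\frac1B\sum_\alpha\nu_{w'\alpha}^\beta\Big),
$$
which also holds when $\nu_{w'}=0$. Let $\varphi_j$ be the mean of $\Phi_{w'}(I)$ over the extensions $w'$ of $w$ by $j$ letters. By concavity, $\varphi_j$ is nonincreasing. Averaging over $j$ gives
$$
\mathbb EY\le2\varphi_0+\frac{C_0B}{J}(\varphi_0-\varphi_J)\le3V_r .
$$
By Markov's inequality, $\Pr[Y>BV_{r-1}/2]\le1/8$.

Now fix $w'$ and traverse the sequence greedily, always using the earliest admissible time in $I$. Let $I_\alpha$ run from just after the end of part $\alpha-1$ to the end of part $\alpha$, with $I_1$ starting where $I$ starts. Call part $\alpha$ *cheap* if it is completed and $\Phi_{w'\alpha}(I_\alpha)\le V_{r-1}$.

The earlier parts determine where $I_\alpha$ starts. Apply (12) to the longest interval with that start on which $\Phi_{w'\alpha}\le V_{r-1}$. This shows that, given the earlier parts, part $\alpha$ is cheap with probability at most $1/4$. By binomial domination and Hoeffding's inequality, at least $B/2$ parts are cheap with probability at most $e^{-B/8}\le1/8$.

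If the sequence is passable and fewer than $B/2$ parts are cheap, then $Y\ge\sum_\alpha\Phi_{w'\alpha}(I_\alpha)>BV_{r-1}/2$, because the intervals $I_\alpha$ are disjoint. This proves (12).

For the empty word, Hölder's inequality gives
$$
\Phi_\emptyset([T])\le T^{1/8}k^{7/8}\le\tfrac14B^{7r_0/8}=V_{r_0}.
$$
Concatenate $\lceil\log_2T\rceil$ independent copies of $\Sigma_{r_0}(\emptyset)$ on consecutive ranges of positions. The result is passable with probability at most $T^{-2}$. Its length is at most $5BkT^{1/7}\lceil\log_2T\rceil\le kT^{1/6}$, and $M=B^{r_0J}\lceil\log_2T\rceil\le T^C$. $\square$

An agent can signal by omitting a broadcast. A difference between two executions can therefore travel along the union of their schedules, which is the reason for part (ii) of the next lemma.

**Lemma 5** *Let $k=\lfloor T^{1/12}\rfloor$. There is an acyclic digraph $\mathcal H$ with at most $T^C$ vertices and a family of paths, called lines, of a common length $m\le T^{3/4}$. Each line starts at an input, that is, a vertex without incoming edges, and the following hold.*

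*(i) Each line is the only path between its ends.*

*(ii) For each $k$-schedule $S$ on $\mathcal H$, at most a fraction $2/T$ of the lines can be designated as open for $S$ in such a way that the following holds. If a line, with its input omitted, is passable under the union of two $k$-schedules, then it is open for one of them.*

**Proof.** Apply Lemma 4 with $k$ to get an inner sequence of length $m_1\le T^{1/4}$ in $[M_1]$. Apply it with $km_1$ to get an outer sequence of length $m_2\le T^{1/2}$ in $[M_2]$. For each $a\in[M_2]$, draw an independent inner sequence in $\{a\}\times[M_1]$, called block $a$. Concatenate the blocks selected by an independent outer sequence. In lexicographic order, this is an increasing sequence of length $m=m_1m_2$ in $[M]$, where $M=M_1M_2$.

Call the sequence *open* for $S$ if one of its blocks is passable, or if some choice of one position from each of its blocks is passable. The first event has probability at most $m_2T^{-2}$. For the second, condition on all blocks and give each $a$ the union of the firing times of its block. This is a $km_1$-schedule, so the probability is at most $T^{-2}$. The sequence is thus open with probability at most $1/T$.

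Suppose that it is passable under $S\cup S'$. Either some block uses only times from $S'$, or every block uses at least one time from $S$. It is therefore open for $S'$ or for $S$.

Let $Q=12MT^2$ and $U=MQ^2$. For each $z\in[U]^2$ and $s\in[Q]$, draw an independent sequence as above. The line $(z,s)$ starts at $(0,z)$ and visits $(a,z+a(s,s^2))$ for the successive entries $a$ of its sequence. Let $\mathcal H$ be the union of these $QU^2$ lines. Its vertices other than inputs lie in $[M]\times[2U]^2$.

There are at most $2^{4MU^2T}$ schedules on this box. For a fixed one, the lines are open independently, each with probability at most $1/T$. By (1), more than a fraction $2/T$ are open with probability at most $e^{-QU^2/(3T)}=e^{-4MU^2T}$. Some outcome therefore satisfies (ii) for all schedules.

Finally, consider any path between the ends of the line $(z,s)$. It expresses $(s,s^2)$ as a convex combination, with positive weights, of the directions of its edges. By strict convexity of the parabola, all these directions equal $(s,s^2)$. A vertex and a direction determine a line, so the path is the line itself. $\square$

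A random network called a *module* is now defined recursively. A module of depth $0$ is one agent with a uniform bit $\theta_i$, and this agent is its *output*. A module of depth $j\ge1$ is built as follows.

1. Take a copy of $\mathcal H$, and identify each input with the output of an independent module of depth $j-1$.
2. Choose a line uniformly at random. This line, and the submodule at its input, are called *critical*.
3. Delete every edge that leaves a nonfinal vertex of the critical line and does not belong to that line.
4. Add a new output agent. It hears all vertices of the copy except the nonfinal vertices of the critical line.

All newly added agents have $\theta_i=0$, and labels are fixed independently of the random choices. Every agent has a path of length at most $j(m+1)$ to the output. The *parity* of a module is the sum of its bits modulo two.

All agents of a module also hear one outside agent $f$. Fix a delay $H\ge1$. An *environment* is a deterministic rule that produces a signal $\zeta_\tau$ from the output's broadcasts in rounds up to $\tau-H$. The signal $\zeta_\tau$ determines what $f$ does in round $\tau$. The environment is *blind for $t_0$ rounds* if $\zeta_1,\ldots,\zeta_{t_0}$ are constants.

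**Lemma 6** *Let the agents of a module of depth $j$ follow deterministic rules that never make more than $k=\lfloor T^{1/12}\rfloor$ broadcasts per agent. Let the environment be blind for $t_0$ rounds, where $t_0+jH\le T$. Then any function of $\zeta_1,\ldots,\zeta_{t_0+jH}$ equals the parity with probability at most $1/2+4j/T$.*

**Proof.** For $j=0$, the signals are constants. Let $j\ge1$. Compare the actual execution with a second one, in which the critical submodule is replaced by an independent copy. We first show that, with probability at least $1-4/T$, their signals agree through round $t_0+H$.

During the first $t_0$ rounds, the behavior of $f$ is fixed. For each of the two executions, run these rounds on the intact graph $\mathcal H$, without the deletions of step 3. This gives $k$-schedules $S$ and $S'$. Each of them, taken alone, is independent of the critical line. By Lemma 5(ii), with probability at least $1-4/T$ the line is open for neither. Assume that this event occurs.

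By Lemma 5(i), no deleted edge enters the final vertex of the line or one of its ancestors. These vertices therefore behave as in the intact graph. Again by uniqueness, the ancestors off the line cannot be reached from the critical input. They behave identically in both executions through round $t_0$.

Suppose that the final vertex behaves differently in the two executions by round $t_0$. Let $\tau_i$ be the first round in which the $i$th vertex after the input behaves differently. Such a difference requires an earlier one at its predecessor on the line, so $\tau_1<\cdots<\tau_m\le t_0$. In round $\tau_i$, the vertex broadcasts in at least one execution. The line is then passable under $S\cup S'$, a contradiction.

Within the module, the critical submodule can influence the output only through the final vertex of the line. The output thus behaves identically through round $t_0$, and the signals agree through round $t_0+H$.

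Now condition on the critical line, the other submodules and the replacement copy. This fixes the second execution and leaves the distribution of the actual critical submodule unchanged. Give that submodule the following environment. It plays the signals of the second execution through round $t_0+H$. Afterwards, it produces signals by simulating the rest of the module and the original environment, using the signals already played and the broadcasts of the submodule's output.

This environment has delay $H$ and is blind for $t_0+H$ rounds. Whenever the two executions have the same signals through round $t_0+H$, it reproduces the actual execution, by induction on the round. Under the conditioning, the parities of the module and the submodule differ by a constant. The induction hypothesis therefore bounds the probability of a correct guess by $4/T+1/2+4(j-1)/T$. $\square$

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $R\ge1$ and $N\ge(2R)^{R/c}$ be integers. Consider any randomized algorithm under Assumption 1, with shared random bits and unlimited message length allowed. There are a strongly connected digraph on $N$ agents, of some diameter $D$, and an instance of (10), for which the following two statements hold together with probability less than $2/3$:*

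*(i) $|x_i(RD)-x_i^*|<1/(4N)$ for all $i$;*

*(ii) every agent broadcasts at most $N^{c/R}$ times in the first $RD$ rounds.*

**Proof.** Take a module of depth $4R$, and let $H=4R(m+1)$. Attach to its output a directed path of $H$ new agents ending in $f$. Any further agents needed to reach size $N$ hear $f$ and are heard by the first agent of this path. All these agents have bit zero.

Every agent reaches $f$ in at most $2H$ steps, and $f$ reaches every agent in at most $H+1$ steps. The digraph is therefore strongly connected, with $D\le4H$.

If $T\ge(40R^2)^4$, then $(4R+1)H\le T$ and $16R/T\le1/10$. Before padding, there are at most $T^{C_1R}$ agents, for an absolute constant $C_1$. Choose $T=\lfloor N^{1/(C_1R)}\rfloor$. For small enough $c$, the hypothesis on $N$ gives
$$
T\ge\max\{T_0,(40R^2)^4\},\qquad N^{c/R}\le k=\lfloor T^{1/12}\rfloor .
$$

Suppose that (i) and (ii) hold together with probability at least $2/3$ on every instance. Silence each agent after its $k$th broadcast. This does not change the first $RD$ rounds of a successful execution. By averaging, the random bits can be fixed so that (i) holds with probability at least $2/3$ over the random module.

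Let $\zeta_\tau$ be everything that $f$ has received before round $\tau$. Because of the path, this defines an environment with delay $H$ that is blind for $H$ rounds. Since $RD\le4RH$, the signals through round $(4R+1)H$ determine $x_f(t)$ for all $t\le4RH$.

The time $RD$ may depend on the random module, so $f$ may not know when to read its position. To remove this dependence, modify the padding so that $D$ is the same for all outcomes. Use $H'=3H$ of the further agents as a second directed path, whose first agent hears only $f$ and whose last agent is heard only by the first agent of the original path. The constant $C_1$ can be taken to cover these agents. The distance from the second agent of this path to its first is $(H'-2)+H+1=4H-1$. The same value is the largest distance between two agents on the cycle of length $4H$ formed by the two paths.

From an agent of the module, the farthest agent is the last one of the second path, at distance $e+H+H'$, where $e\le H$ is the agent's distance to the output. Add one more directed path of $H$ further agents, all hearing $f$, whose last agent is heard by the first agent of the original path, and put one extra agent, also hearing $f$, in front of it. The extra agent is at distance exactly $2H$ from $f$. Let $E_0$ be the largest distance to $f$ from any agent off the second path. Then $E_0=2H$, the largest distance from such an agent is $E_0+H'=5H$, and distances from agents on the second path are at most $4H$. Hence $D=5H$ for every outcome.

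For this modified network, take the module to have depth $5R$ and set $H=5R(m+1)$. The same choice of $T$, with $T\ge(60R^2)^4$ and adjusted constants $C_1$ and $c$, gives $(5R+1)H\le T$ and $20R/T\le1/10$. All further agents have bit zero and hear only $f$ or each other, so $\zeta$ is still an environment with delay $H$ that is blind for $H$ rounds.

Now $RD=5RH$ is a fixed time, and $x_f(RD)$ is a function of the signals through round $(5R+1)H$. Under (i) it determines the parity. Lemma 6 bounds the probability of this by $1/2+20R/T\le3/5$, a contradiction. $\square$

**Remark 3** *On an undirected graph, (10) is solved exactly in $O(D)$ rounds with three broadcasts per agent: one to name a parent in a flood from the root, one for a partial sum, and one for the total. By Theorem 2, $N^{o(1)}$ broadcasts per agent on digraphs force an unbounded slowdown $R$, and polylogarithmically many force $R=\Omega(\ln N/\ln\ln N)$. Hence the factor $\Gamma(N)$ in the time bound of Theorem 1 cannot be replaced by a constant. The lower bound concerns the busiest agent, not the network average.*

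**Remark 4** *The lines in convex directions follow Hesse [17], and the use of many scales in Lemma 4 is in the spirit of depth-robust graphs [18]. Treating silence through broadcasts made in either of two executions goes back to Frederickson and Lynch [19]. Lemma 6 is a form of round elimination [20].*

## 5. Conclusion

For labelled agents on a fixed, unknown, strongly connected digraph with synchronous lossless rounds, the variational GNE of a strongly monotone Lipschitz aggregative game can be sought after a randomized set-up that, with high probability, takes $DN^{o(1)}$ rounds and $N^{o(1)}$ broadcasts per agent. In contrast to the undirected case, reaching accuracy $1/(4N)$ in $O(D)$ rounds can require polynomially many broadcasts from some agent. Both results are asymptotic, and their constants were not optimized. The least slowdown compatible with few broadcasts is not determined, since a gap remains between Theorems 1 and 2. It also remains open whether a deterministic triggering rule can achieve the bounds of Theorem 1.
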